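# A SHORT PROOF OF DIFFERENTIABILITY WITH RESPECT TO THE LAVRENTIEV PARAMETER IN STATE-CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lavrentiev regularization of a linear-quadratic elliptic control problem with pointwise state bounds is considered. Hintermüller and Yousept showed that the optimal state and the adjoint state are differentiable with respect to the regularization parameter at every positive value where strict complementarity holds. A short, self-contained proof of their theorem is given. The linear prediction of the solution is kept wherever it satisfies the complementarity conditions, and the unperturbed solution is used elsewhere. One residual estimate then yields the derivative. Without strict complementarity, the same estimate gives local Lipschitz continuity and one-sided derivatives for positive parameters.

**Mathematics Subject Classification.** 49K40, 49K20, 90C31, 90C33.

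*Keywords and phrases.* Lavrentiev regularization, mixed control-state constraints, sensitivity, state constraints, strict complementarity.

## 1. INTRODUCTION

Pointwise bounds on the state of an elliptic control problem lead to Lagrange multipliers which in general are only measures [2]. The standard example is

$$
\begin{cases}
\text{minimize } J(u,y):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{subject to } Ay=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad y_a\le y\le y_b\ \text{ a.e. in }\Omega .
\end{cases}\tag{$P$}
$$

Square integrable multipliers are obtained by the Lavrentiev regularization [10, 13], which for $\epsilon>0$ reads

$$
\begin{cases}
\text{minimize } J(u,y)\quad\text{over }(u,y)\in L^2(\Omega)\times H_0^1(\Omega)\\
\text{subject to } Ay=u \text{ in }\Omega,\quad y_a\le \epsilon u+y\le y_b\ \text{ a.e. in }\Omega .
\end{cases}\tag{$P_\epsilon$}
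$$

Hintermüller and Yousept [8] solve $(P_\epsilon)$ for decreasing $\epsilon$ and initialize each solve by extrapolation. This rests on their main theorem ([8], Theorem 2.2): under strict complementarity, the optimal state and the adjoint state are strongly differentiable in $L^2(\Omega)$ with respect to $\epsilon$. Their proof first establishes Lipschitz estimates in $H_0^1(\Omega)\cap C(\bar\Omega)$. It then extracts weak accumulation points of difference quotients and passes to the limit in the max-formulas for the multipliers. It ends with a uniqueness argument for a coupled elliptic system and a compact embedding.

After a change of variables, the theorem can also be derived from the sensitivity theory of variational inequalities. This theory goes back to the differentiation of projections onto polyhedric sets by Mignot [12] and Haraux [7]; see [1, 3, 9] for later developments and [6] for mixed control-state constraints. The shortest such route known to us is that of G. Wachsmuth ([14], Theorem 12). It takes the directional differentiability of the projection as an input and obtains a stability estimate from a contraction mapping. It solves the linearized inclusion by maximal monotonicity, and it uses the projection to build an approximate solution of the perturbed problem.

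From [14] we take the plan of constructing an approximate solution and appealing to stability. Our simplification lies in the construction: *we use the linear primal-dual prediction at the points where it satisfies complementarity, and the unperturbed solution at all other points.* Cutting off on a small set is itself a known device. It is used to verify the polyhedricity of box constraints [1] and to compute tangent cones to pointwise defined sets ([4], Theorem 19.5). Applied to the primal variable and the multiplier together, it removes the projection from the argument, so that no nonsmooth map has to be differentiated. Fixed points, maximal monotone operators, weak accumulation points and elliptic regularity are not needed for the theorem of [8], and neither is a prior Lipschitz estimate. The tools that remain are the Lax–Milgram lemma, the Cauchy–Schwarz inequality and dominated convergence. Our contribution is this proof; the statements are either in [8] or within reach of the general theory.

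Section 1.1 lists the assumptions, and Section 1.2 derives the optimality system. Section 2.1 contains the residual estimate and deduces Lipschitz continuity from it. The main theorem is proved in Section 2.2, which also treats the sensitivity equations and one-sided derivatives.

### 1.1. General assumptions and notation

Let $\Omega\subset\mathbb R^N$ be open and bounded with boundary $\Gamma$. Let $\alpha>0$, and let $y_d,y_a,y_b\in L^2(\Omega)$ with $y_a<y_b$ a.e. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$, and it need not be symmetric. These assumptions cover the setting of [8]. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|$ for its norm and for the operator norm. A dot denotes a derivative with respect to $\epsilon$, and $\chi_E$ is the characteristic function of a set $E$.

Let $S:L^2(\Omega)\to L^2(\Omega)$ map $u$ to the weak solution $y\in H_0^1(\Omega)$ of $Ay=u$. Its adjoint $S^*$ is the solution operator of $A^*$. Testing the equation with $y$ gives $(Su,u)\ge0$.

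By $Y$ we denote any Banach space, continuously embedded in $L^2(\Omega)$, such that $S$ and $S^*$ are bounded from $L^2(\Omega)$ to $Y$. The choices $Y=L^2(\Omega)$ and $Y=H_0^1(\Omega)$ are always possible, and the first suffices for the main theorem of [8]. By elliptic regularity ([5], Chapter 8), one may also take

- $Y=H_0^1(\Omega)\cap C(\bar\Omega)$ if $\Omega$ is a Lipschitz domain and $N\in\{2,3\}$;
- $Y=H_0^1(\Omega)\cap H^2(\Omega)$ if $\Gamma$ is of class $C^2$ and $a_{ij}\in C^{0,1}(\bar\Omega)$.

### 1.2. Standard results

As in [8, 10, 11], we use $v=\epsilon u+y$ as the unknown. Since $((S+\epsilon I)u,u)\ge\epsilon\|u\|^2$, the Lax–Milgram lemma provides the bounded inverse $R_\epsilon:=(S+\epsilon I)^{-1}$. Put

$$
Q_\epsilon:=R_\epsilon^*(S^*S+\alpha I)R_\epsilon,\qquad b_\epsilon:=R_\epsilon^*S^*y_d .
$$

Inversion of bounded operators is smooth, so $R_\epsilon$, $Q_\epsilon$ and $b_\epsilon$ are continuously differentiable in norm for $\epsilon>0$. Moreover,

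$$
(Q_\epsilon z,z)\ge\alpha\|R_\epsilon z\|^2\ge\frac{\alpha}{(\|S\|+\epsilon)^2}\,\|z\|^2\qquad\text{for all } z\in L^2(\Omega).\tag{1.1}
$$

With $u=R_\epsilon v$, and up to a constant in the objective, $(P_\epsilon)$ becomes

$$
\text{minimize }\ \tfrac12(Q_\epsilon v,v)-(b_\epsilon,v)\quad\text{over}\quad V_{\rm ad}:=\{v\in L^2(\Omega): y_a\le v\le y_b\text{ a.e.}\}.
$$

By (1.1), this problem has a unique solution $\bar v_\epsilon$. We define its multiplier $\mu_\epsilon\in L^2(\Omega)$ by

$$
Q_\epsilon\bar v_\epsilon+\mu_\epsilon=b_\epsilon .\tag{1.2}
$$

A pair $(v,\mu)\in L^2(\Omega)^2$ is called *complementary* if, at almost every point of $\Omega$,

$$
y_a\le v\le y_b,\qquad \mu<0\ \Rightarrow\ v=y_a,\qquad \mu>0\ \Rightarrow\ v=y_b .\tag{C}
$$

**Lemma 1.1.** *For every $\epsilon>0$, the pair $(\bar v_\epsilon,\mu_\epsilon)$ is complementary.*

*Proof.* Optimality gives $(\mu_\epsilon,v-\bar v_\epsilon)\le0$ for all $v\in V_{\rm ad}$. Choose $v=y_b$ where $\mu_\epsilon>0$ and $v=y_a$ elsewhere. Then $\mu_\epsilon(v-\bar v_\epsilon)$ is nonnegative, so it vanishes a.e. $\square$

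The optimal control, the optimal state and the adjoint state are

$$
\bar u_\epsilon=R_\epsilon\bar v_\epsilon,\qquad \bar y_\epsilon=S\bar u_\epsilon,\qquad p_\epsilon=S^*(\bar y_\epsilon-y_d+\mu_\epsilon).\tag{1.3}
$$

Given (1.3), an application of the invertible operator $S^*+\epsilon I$ shows that (1.2) is equivalent to

$$
p_\epsilon+\alpha\bar u_\epsilon+\epsilon\mu_\epsilon=0.\tag{1.4}
$$

Hence $p_\epsilon$ is the adjoint state in the optimality system (1.1)–(1.5) of [8]. The two multipliers used there are $\mu_\epsilon^a=\max(0,-\mu_\epsilon)$ and $\mu_\epsilon^b=\max(0,\mu_\epsilon)$.

## 2. REGULARITY OF SOLUTIONS TO $(P_\epsilon)$

Fix an arbitrary interval $\mathcal D=(\epsilon_l,\epsilon_u)$ with $0<\epsilon_l<\epsilon_u<\infty$.

### 2.1. Lipschitz continuity

The distance of a complementary pair from the solution is controlled by its residual in (1.2). This is the usual stability estimate for strongly monotone variational inequalities.

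**Lemma 2.1.** *There is a constant $c(\mathcal D)$ such that, for every $\epsilon\in\mathcal D$ and every complementary pair $(v,\mu)$,*

$$
\|v-\bar v_\epsilon\|+\|\mu-\mu_\epsilon\|\le c(\mathcal D)\,\|Q_\epsilon v+\mu-b_\epsilon\| .
$$

*Proof.* By (1.2), the residual equals $\rho:=Q_\epsilon(v-\bar v_\epsilon)+(\mu-\mu_\epsilon)$. Both pairs satisfy (C), so $\mu(v-\bar v_\epsilon)\ge0\ge\mu_\epsilon(v-\bar v_\epsilon)$ a.e. With $\delta:=\alpha/(\|S\|+\epsilon_u)^2$, we obtain from (1.1) that

$$
\delta\|v-\bar v_\epsilon\|^2\le(Q_\epsilon(v-\bar v_\epsilon),v-\bar v_\epsilon)\le(\rho,v-\bar v_\epsilon).
$$

Thus $\|v-\bar v_\epsilon\|\le\|\rho\|/\delta$, and then $\|\mu-\mu_\epsilon\|\le(1+\|Q_\epsilon\|/\delta)\|\rho\|$. Finally, $\|Q_\epsilon\|$ is bounded on $\mathcal D$. $\square$

This already gives Theorem 2.1 and Corollaries 2.1–2.3 of [8]. We record them for completeness; they are not used later.

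**Theorem 2.1.** *The mappings $\epsilon\mapsto\bar v_\epsilon,\mu_\epsilon,\bar u_\epsilon$ from $\mathcal D$ to $L^2(\Omega)$ and $\epsilon\mapsto\bar y_\epsilon,p_\epsilon$ from $\mathcal D$ to $Y$ are Lipschitz continuous.*

*Proof.* Apply Lemma 2.1 at $\epsilon_1$ to the pair $(\bar v_{\epsilon_2},\mu_{\epsilon_2})$. Its residual is $(Q_{\epsilon_1}-Q_{\epsilon_2})\bar v_{\epsilon_2}-(b_{\epsilon_1}-b_{\epsilon_2})$. Since $V_{\rm ad}$ is bounded, this is $O(|\epsilon_1-\epsilon_2|)$ uniformly on $\mathcal D$. The remaining claims follow from (1.3). $\square$

### 2.2. Parameter sensitivity

Fix $\epsilon\in\mathcal D$ and set

$$
\mathcal A:=\{x\in\Omega:\mu_\epsilon(x)\neq0\},\qquad \mathcal I:=\Omega\setminus\mathcal A,\qquad r:=\dot b_\epsilon-\dot Q_\epsilon\bar v_\epsilon .
$$

Strict complementarity is the following condition, which concerns only this value of $\epsilon$.

**Assumption 2.1.** We have $y_a<\bar v_\epsilon<y_b$ a.e. on $\mathcal I$.

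This is equivalent to Assumption 2.1 of [8], which requires the functions

$$
g_a=\tfrac1\epsilon p_\epsilon+\tfrac{\alpha}{\epsilon^2}(y_a-\bar y_\epsilon),\qquad g_b=-\tfrac1\epsilon p_\epsilon+\tfrac{\alpha}{\epsilon^2}(\bar y_\epsilon-y_b)
$$

to be nonzero a.e. Indeed, (1.4) gives

$$
g_a=-\mu_\epsilon+\tfrac{\alpha}{\epsilon^2}(y_a-\bar v_\epsilon),\qquad g_b=\mu_\epsilon+\tfrac{\alpha}{\epsilon^2}(\bar v_\epsilon-y_b).\tag{2.1}
$$

By (C), $g_a$ vanishes exactly where $\mu_\epsilon=0$ and $\bar v_\epsilon=y_a$. Likewise, $g_b$ vanishes exactly where $\mu_\epsilon=0$ and $\bar v_\epsilon=y_b$.

The next theorem contains the main theorem of [8], which is the assertion on $\bar y_\epsilon$ and $p_\epsilon$ for $Y=L^2(\Omega)$.

**Theorem 2.2.** *Let Assumption 2.1 hold at $\epsilon\in\mathcal D$. Then, as functions of the parameter, $\bar v_\epsilon,\mu_\epsilon,\bar u_\epsilon$ are strongly differentiable at $\epsilon$ in $L^2(\Omega)$, and $\bar y_\epsilon,p_\epsilon$ are strongly differentiable at $\epsilon$ in $Y$.*

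*Proof.* *Step 1: the prediction.* By (1.1) and the Lax–Milgram lemma on the closed subspace $\{z\in L^2(\Omega):z=0\text{ on }\mathcal A\}$, there is exactly one pair $(d,e)\in L^2(\Omega)^2$ with

$$
Q_\epsilon d+e=r,\qquad d=0\ \text{ on }\mathcal A,\qquad e=0\ \text{ on }\mathcal I.\tag{2.2}
$$

For almost every $x$, the prediction $(\bar v_\epsilon+td,\ \mu_\epsilon+te)$ satisfies (C) at $x$ once $|t|$ is small enough, depending on $x$. Indeed, for $x\in\mathcal A$ the first component does not move and the second keeps its sign. For $x\in\mathcal I$ the second component stays zero, and the first stays between the bounds by Assumption 2.1.

*Step 2: the cut-off.* Let $E_t$ be the measurable set on which the prediction violates (C), and define

$$
(\tilde v_t,\tilde\mu_t):=\begin{cases}(\bar v_\epsilon+td,\ \mu_\epsilon+te)&\text{on }\Omega\setminus E_t,\\ (\bar v_\epsilon,\ \mu_\epsilon)&\text{on }E_t.\end{cases}
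$$

This pair is complementary by construction, and it differs from the prediction by $t\chi_{E_t}(d,e)$. By Step 1, $\chi_{E_t}\to0$ a.e. as $t\to0$. Dominated convergence gives $\chi_{E_t}(d,e)\to0$ in $L^2(\Omega)^2$, that is,

$$
(\tilde v_t,\tilde\mu_t)=(\bar v_\epsilon,\mu_\epsilon)+t(d,e)+o(t)\quad\text{in }L^2(\Omega)^2.\tag{2.3}
$$

*Step 3: the residual.* By (2.3), (1.2) and the equation $Q_\epsilon d+e=r$,

$$
Q_{\epsilon+t}\tilde v_t+\tilde\mu_t-b_{\epsilon+t}=(Q_\epsilon\bar v_\epsilon+\mu_\epsilon-b_\epsilon)+t\,(Q_\epsilon d+e-r)+o(t)=o(t).
$$

Lemma 2.1 at the parameter $\epsilon+t$ yields $(\bar v_{\epsilon+t},\mu_{\epsilon+t})=(\tilde v_t,\tilde\mu_t)+o(t)$. In view of (2.3), the derivative $(\dot v_\epsilon,\dot\mu_\epsilon)$ exists and equals $(d,e)$. The remaining claims follow from (1.3), the product rule and the boundedness of $S,S^*:L^2(\Omega)\to Y$. $\square$

**Corollary 2.1.** *Under Assumption 2.1, the derivative $(\dot u_\epsilon,\dot y_\epsilon,\dot p_\epsilon,\dot\mu_\epsilon)$ is the unique solution in $L^2(\Omega)\times H_0^1(\Omega)^2\times L^2(\Omega)$ of*

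$$
A\dot y_\epsilon=\dot u_\epsilon,\qquad A^*\dot p_\epsilon=\dot y_\epsilon+\dot\mu_\epsilon,\tag{2.4}
$$

$$
\dot p_\epsilon+\alpha\dot u_\epsilon+\epsilon\dot\mu_\epsilon=-\mu_\epsilon,\tag{2.5}
$$

$$
\epsilon\dot u_\epsilon+\dot y_\epsilon=-\bar u_\epsilon\ \text{ on }\mathcal A,\qquad\dot\mu_\epsilon=0\ \text{ on }\mathcal I.\tag{2.6}
$$

*Proof.* Differentiate (1.3), (1.4) and $\bar v_\epsilon=\epsilon\bar u_\epsilon+\bar y_\epsilon$, and use (2.2). For uniqueness, let $(u,y,p,\mu)$ solve the homogeneous system. Eliminating $y$ and $p$ gives $(S^*S+\alpha I)u+(S^*+\epsilon I)\mu=0$. Hence $((S+\epsilon I)u,\mu)$ solves (2.2) with $r=0$. It follows that $u=\mu=0$, and then $y=p=0$. $\square$

**Remark 2.1.** Under Assumption 2.1, the multipliers $\mu^a_\epsilon$ and $\mu^b_\epsilon$ are also differentiable in $L^2(\Omega)$. We have $\mu^b_{\epsilon+t}=\max(0,\mu_\epsilon+te)+o(t)$, and $e=0$ wherever $\mu_\epsilon=0$. Dominated convergence therefore gives $\dot\mu_\epsilon^b=\chi_{\{\mu_\epsilon>0\}}\dot\mu_\epsilon$, and in the same way $\dot\mu_\epsilon^a=-\chi_{\{\mu_\epsilon<0\}}\dot\mu_\epsilon$. By (2.1) and (2.2), these derivatives equal $\chi_{\{g_b>0\}}\dot g_b$ and $\chi_{\{g_a>0\}}\dot g_a$, in agreement with (2.28)–(2.29) of [8].

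The right-hand side of (2.5) comes from differentiating the factor $\epsilon$ in (1.4). It is missing from equation (2.27) of [8] as printed. This does not affect the differentiability proof there, because the term cancels in the difference of two accumulation points.

Assumption 2.1 entered the proof of Theorem 2.2 only in Step 1. If it fails, which is the case discussed in Remark 2.2 of [8], the subspace in that step can be replaced by the critical cone of [7, 12].

**Theorem 2.3.** *At every $\epsilon\in\mathcal D$, with or without Assumption 2.1, the mappings in Theorem 2.2 have strong left and right derivatives in the spaces stated there.*

*Proof.* Fix $\sigma\in\{-1,1\}$. Let $K$ be the closed convex cone of all $z\in L^2(\Omega)$ with $z=0$ on $\mathcal A$, $z\ge0$ where $\bar v_\epsilon=y_a$, and $z\le0$ where $\bar v_\epsilon=y_b$. Let $d$ minimize $\frac12(Q_\epsilon z,z)-\sigma(r,z)$ over $K$, and put $e:=\sigma r-Q_\epsilon d$. Optimality gives $(e,d)=0$ and $(e,z)\le0$ for all $z\in K$.

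The cone $K$ is invariant under multiplication by characteristic functions, so $ez\le0$ a.e. for each $z\in K$. Consequently, almost everywhere,

$$
ed=0,\qquad e\le0\ \text{ on }\mathcal I\cap\{\bar v_\epsilon<y_b\},\qquad e\ge0\ \text{ on }\mathcal I\cap\{\bar v_\epsilon>y_a\}.
$$

Thus, for almost every $x$, the pair $(\bar v_\epsilon+sd,\ \mu_\epsilon+se)$ satisfies (C) at $x$ for all sufficiently small $s>0$:

- If $x\in\mathcal A$, then $d(x)=0$ and the multiplier keeps its sign.
- If $x\in\mathcal I$ and $e(x)=0$, then the multiplier stays zero, and $d\in K$ preserves the bounds.
- If $x\in\mathcal I$ and $e(x)\ne0$, then $d(x)=0$. Moreover, $\bar v_\epsilon(x)=y_b(x)$ if $e(x)>0$, and $\bar v_\epsilon(x)=y_a(x)$ if $e(x)<0$.

Since $Q_\epsilon(\sigma d)+\sigma e=r$, Steps 2 and 3 above apply to the pair $(\sigma d,\sigma e)$ with $t=\sigma s$ and $s\downarrow0$. $\square$

## 3. CONCLUSION

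For $\epsilon>0$ and under strict complementarity, a change of order $o(t)$ makes the linear prediction of the solution of $(P_{\epsilon+t})$ exactly complementary. Together with the residual estimate, this proves the differentiability theorem of [8] and hence the first-order expansion on which their extrapolation is based. The estimates hold on parameter intervals bounded away from zero, and no uniformity as $\epsilon\to0$ is claimed.
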